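# How Many Iterations Does a Trained Deep Equilibrium Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling et al. and Truong proved that gradient descent trains wide Deep Equilibrium Models (DEQs) to zero loss when the equilibrium is computed exactly. This paper determines, in the large-width limit, what the trained model outputs when its fixed-point iteration is stopped after $l$ steps. The iteration acts as a low-pass filter, whose response at frequency $k$ is the probability that a certain random tree has height at most $l$. This splits the common smooth activations into two classes. For tanh, sigmoid and Swish, frequency $k$ appears abruptly after order $\log k$ iterations, and the number of labels that $l$ iterations can recall is exponential in $l$. For erf, sine and GELU, it appears gradually after order $\sqrt k$ iterations, and that number is only of order $l^{2(d-1)}$ in input dimension $d$. We find the sharp constants in both cases.

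## 1 Introduction

The cost of evaluating a neural network is usually fixed by its architecture. Weight-tied networks are an exception, because the user decides how many times the layer is applied. A Deep Equilibrium Model (Bai et al., 2019) is trained at the fixed point of its layer, but any evaluation must stop after finitely many steps. How performance depends on this number of steps has been studied empirically (Geiping et al., 2025) and in terms of expressive power (Liu et al., 2025).

The training theory of DEQs concerns the exact equilibrium. Ling et al. (2023) proved linear convergence of gradient descent for wide ReLU models. Truong (2023) treated activations with bounded first and second derivatives, using a dual activation with two scale parameters. Feng and Kolter (2023) and Gao et al. (2023) identified the limiting kernels. Ling et al. and Truong control finite depth by contraction, which leads to $l=\Theta(\log(n/\lambda_*))$ iterations for $n$ samples. Here $\lambda_*$ is the least eigenvalue of the population Gram matrix.

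A second line of work describes the spectra of deep kernels (Bietti and Bach, 2021; Di Lillo et al., 2024; Holzmüller and Schölpple, 2025). Liang and Tran-Bach (2022) observed that compositions of dual activations (Daniely et al., 2016) are generating functions of branching processes, and we build on that idea. These kernels describe networks that are trained and evaluated at the same depth. To our knowledge, it has not been determined how many iterations a DEQ trained at equilibrium needs to give back what it has learned, or whether the activation matters.

In this paper, we show that it matters exponentially, even for two functions as similar as erf and tanh. Consider $n$ equally spaced inputs on a circle, with random labels. The depth supplied by contraction is at least of order $n$ for erf and $n^{2/3}$ for tanh. We prove that the true thresholds are of order $\sqrt n$ and $\log n$, and we prove lower bounds for every data set in every dimension.

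The proof identifies the kernel between the $l$-th iterate and the equilibrium with a sum over trees of height at most $l$. The two classes of activations then correspond to the two known phases of large random trees: the Brownian phase (Aldous, 1993) and condensation (Janson, 2012; Kortchemski, 2015).

## 2 Problem setting

We use the model of Truong (2023). Fix $d\ge2$ and let $\mathbb S=\{x\in\mathbb R^d:\|x\|=\sqrt d\}$. For $\theta=(W,U,a)\in\mathbb R^{m\times m}\times\mathbb R^{m\times d}\times\mathbb R^m$, set
$$T^{(l)}(x)=\varphi\big(WT^{(l-1)}(x)+Ux\big),\qquad T(x)=\lim_{l\to\infty}T^{(l)}(x),\tag{1}$$
$$f^{(l)}_\theta(x)=a^\top T^{(l)}(x),\qquad f_\theta(x)=a^\top T(x).$$
All parameters are trained on the equilibrium loss $\Phi(\theta)=\frac12\sum_{i\le n}(f_\theta(x_i)-y_i)^2$ by
$$\theta_{\tau+1}=\theta_\tau-\frac\eta m\nabla\Phi(\theta_\tau),$$
where $\eta>0$ is small and independent of $m$.

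**Definition 1.** The activation $\varphi$ is *$L$-bounded* if $\varphi\in C^2$ and each of $|\varphi(0)|$, $\|\varphi'\|_\infty$, $\|\varphi''\|_\infty$ is at most $L$.

Throughout, $\varphi$ is $L$-bounded and not affine. We make two further assumptions.

- **Assumption 1** (Random initialization). Let $w=2\sigma_w^2\in(0,1/(4L^2))$. The entries of $\theta_0$ are independent, with $W_{ij}\sim\mathcal N(0,w/m)$, $U_{ij}\sim\mathcal N(0,2/d)$ and $a_i\sim\mathcal N(0,1/m)$.
- **Assumption 2** (Input data). The inputs $X=(x_1,\dots,x_n)$ lie on $\mathbb S$, and no two are parallel.

The variance $2/d$ is that of Ling et al. (2023). Truong (2023) prints $2/m$, but the population Gram matrix in that paper corresponds to $2/d$.

Let $Z\sim\mathcal N(0,1)$ and let $\mathrm{He}_r$ be the monic Hermite polynomials. Put
$$V(q)=\mathbb E\,\varphi(\sqrt qZ)^2,\qquad c_r(q)=q^{-r/2}\,\mathbb E[\varphi(\sqrt qZ)\mathrm{He}_r(Z)].$$
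The map $\alpha\mapsto\sqrt{2+wV(\alpha^2)}$ is $\frac12$-Lipschitz. Hence $q=2+wV(q)$ has a unique solution $q_*$, which attracts all iterates. Write $V_*=V(q_*)$ and
$$\psi_r=\frac{q_*^r\,c_r(q_*)^2}{r!\,V_*},\qquad \psi(u)=\sum_{r\ge0}\psi_ru^r,\qquad \vartheta=\frac{wV_*}{q_*}=1-\frac2{q_*},$$
$$\chi=\vartheta\psi'(1)=w\,\mathbb E\,\varphi'(\sqrt{q_*}Z)^2\in(0,\tfrac14).$$
The sequence $(\psi_r)$ is a probability distribution. Its support is unbounded because $\varphi$ is not a polynomial.

The start $T^{(0)}$ is common to all inputs and independent of $\theta_0$, with i.i.d. $\mathcal N(0,v_0)$ entries. Unless stated otherwise we use the *matched start* $v_0=V_*$, which has asymptotically the same length as the equilibrium. The *zero start* $v_0=0$ is treated in Section 7.

**Definition 2.** The activation is *steep* if $\vartheta\psi'(u_*)=1$ for some $u_*>1$ in the open disc of convergence of $\psi$. It is *condensing* with exponent $\gamma\in(0,1)$ if $\log\sum_{j\ge r}\psi_j\sim-br^\gamma$ for some $b>0$.

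We measure recall by the correlation between labels and outputs, as in the covariance notion of degrees of freedom (Efron, 2004).

**Definition 3.** Let $\theta_\infty(y)$ be the parameters obtained by training on labels $y$. The *recall* and the *capacity* of $l$ iterations are
$$\mathrm{Rec}_l(X)=\lim_{m\to\infty}2^{-n}\sum_{y\in\{\pm1\}^n}\sum_{i=1}^ny_if^{(l)}_{\theta_\infty(y)}(x_i),\qquad \mathrm{Cap}(l)=\sup_{n,X}\mathrm{Rec}_l(X),$$
where the limit is in probability and $X$ satisfies Assumption 2.

The exact equilibrium has recall $n$. In all our results $m\to\infty$ first, with the data and $l$ fixed. Constants $c,C>0$ may depend on $\varphi$, $w$, $d$ and any fixed tolerances.

## 3 Main results

Call a degree $k\ge0$ *admissible* unless $\varphi$ is odd and $k$ is even. Sums and limits in $k$ run over admissible degrees. Let $D_k\sim2k^{d-2}/(d-2)!$ be the dimension of the space of spherical harmonics of degree $k$.

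**Theorem 4.** Under Assumptions 1 and 2, with probability tending to one as $m\to\infty$, gradient descent converges linearly to a point $\theta_\infty$ of zero loss. Let $g$ be the kernel interpolant defined in (5) below. For every $x\in\mathbb S$ and $l\ge1$,
$$f_{\theta_\infty}(x)-f_{\theta_0}(x)=g(x)+o_P(1),\qquad f^{(l)}_{\theta_\infty}(x)-f^{(l)}_{\theta_0}(x)=(\mathcal M_lg)(x)+o_P(1).$$
The operator $\mathcal M_l$ multiplies harmonics of degree $k$ by a number $M_l(k)\in[0,1]$, which does not depend on the data and increases to $1$ with $l$. Moreover,
$$\mathrm{Cap}(l)=\sum_kD_kM_l(k).\tag{2}$$

Let $\mathsf e^*$ be the maximum of a standard Brownian excursion. Its distribution function is (Kennedy, 1976)
$$\Psi(x)=\sum_{j\in\mathbb Z}(1-4j^2x^2)e^{-2j^2x^2},\qquad x>0.$$

**Theorem 5.** Let $\varphi$ be steep, and put
$$R=\frac{u_*-\vartheta\psi(u_*)}{1-\vartheta}>1,\qquad \kappa^2=\frac4{\vartheta(1-\vartheta)\,\psi''(u_*)\sqrt{R^2-1}}.$$
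Then
$$\lim_{k\to\infty}\ \sup_{l\ge1}\Big|M_l(k)-\Psi\Big(\frac l{\kappa\sqrt k}\Big)\Big|=0.$$
With $\delta_\varphi=\frac12$ for odd $\varphi$ and $\delta_\varphi=1$ otherwise,
$$\mathrm{Cap}(l)\sim\frac{2\delta_\varphi}{(d-1)!}\,\mathbb E\big[(\kappa\mathsf e^*)^{-2(d-1)}\big]\;l^{2(d-1)}\qquad(l\to\infty).$$

**Theorem 6.** Let $\varphi$ be condensing with exponent $\gamma$, and put
$$l_*(k)=\frac2{1+\gamma}\cdot\frac{\log k}{\log(1/\chi)}.$$
Fix $\varepsilon\in(0,1)$ and let $k\to\infty$. If $l\ge(1+\varepsilon)l_*(k)$, then $M_l(k)\to1$. If $l\le(1-\varepsilon)l_*(k)$, then eventually $M_l(k)\le\exp(-k^c)$. Moreover,
$$\log\mathrm{Cap}(l)\sim\frac{(d-1)(1+\gamma)}2\;l\,\log\frac1\chi\qquad(l\to\infty).$$

Section 6 shows that sine, erf and GELU are steep. It also shows that tanh, sigmoid, softplus, Swish and $x/\sqrt{1+x^2}$ are condensing with $\gamma=\frac12$.

These theorems control the training error of the stopped model,
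$$\mathrm{Err}_l=2^{-n}\sum_{y\in\{\pm1\}^n}\frac1n\sum_{i=1}^n\big(f^{(l)}_{\theta_\infty(y)}(x_i)-y_i\big)^2.$$
The predictor that always outputs zero has error $1$.

**Corollary 7.** Let $l=l_n$ and fix $\varepsilon\in(0,1)$. The following hold in probability, as $m\to\infty$ and then $n\to\infty$.

- (a) For *every* sequence of data sets satisfying Assumption 2, $\mathrm{Err}_l\ge1-o(1)$ if $\varphi$ is steep and $l=o(n^{1/(2d-2)})$, or if $\varphi$ is condensing and $l\le(1-\varepsilon)l_*(n)/(d-1)$.
- (b) Let $n$ be odd and let the inputs be equally spaced on a great circle. Then $\mathrm{Err}_l\to0$ if $\varphi$ is steep and $l/\sqrt n\to\infty$, or if $\varphi$ is condensing and $l\ge(1+\varepsilon)l_*(n)$.

For $d=2$ the two parts match. In every fixed dimension, erf needs polynomially many iterations on all data sets, while tanh needs only $O(\log n)$ on the data in (b). The corollary is proved in Appendix E.

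The main difficulty is that the kernel eigenvalues decay faster than any power of $k$, so each one must be approximated in relative terms. In Section 4 we write the required ratio as a probability.

## 4 A tree representation of the population kernels

Let $(h,h')$ be a centred Gaussian pair with variances $q,q'$ and covariance $z$. By Mehler's formula,
$$F_{q,q'}(z):=\mathbb E[\varphi(h)\varphi(h')]=\sum_{r\ge0}\frac{c_r(q)c_r(q')}{r!}z^r,\qquad F'_{q,q'}(z)=\mathbb E[\varphi'(h)\varphi'(h')].$$
Up to normalization, $F$ is the two-scale dual activation of Truong (2023). We use it to compare an iterate with the equilibrium.

**Definition 8.** Let $q_1=2+wv_0$ and $q_{l+1}=2+wV(q_l)$. For $t\in[-1,1]$, set $K_0=J_0=0$ and
$$K_l=F_{q_l,q_*}(2t+wK_{l-1}),\qquad \dot K_l=F'_{q_l,q_*}(2t+wK_{l-1}),\tag{3}$$
$$J_l=\dot K_l\,(K_{l-1}+wJ_{l-1}),\qquad \Theta_l=K_l+J_l.\tag{4}$$
Let $K,\dot K,J,\Theta$ be the stationary solution of (3)–(4) with $q_l\equiv q_*$ and $|K|\le V_*$.

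The arguments in (3) are valid covariances by Cauchy–Schwarz. The stationary solution exists and is unique because $w|F'|<\frac14$, and $K$ is the limiting population Gram kernel. We write $\Theta(x,x')$ for the value at $t=x^\top x'/d$, and $\mathbf\Theta,\mathbf\Theta_l$ for the $n\times n$ matrices on the data. Lemma 11 below shows that $\mathbf\Theta\succ0$. Put
$$\alpha=\mathbf\Theta^{-1}\big(y-f_{\theta_0}(X)\big),\qquad g=\sum_i\alpha_i\Theta(\cdot,x_i).\tag{5}$$

**Proposition 9.** Let $\eta\le1/\|\mathbf\Theta\|_2$, and use either start. With probability tending to one, gradient descent converges linearly to a point $\theta_\infty$ of zero loss. For each $x\in\mathbb S$,
$$f_{\theta_\infty}(x)-f_{\theta_0}(x)=g(x)+o_P(1),\qquad f^{(l)}_{\theta_\infty}(x)-f^{(l)}_{\theta_0}(x)=\sum_i\alpha_i\Theta_l(x,x_i)+o_P(1).$$

The proof, in Appendix A, follows the tangent kernel method of Jacot et al. (2018).

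**Definition 10.** Let $\mathcal T$ be the Galton–Watson plane tree in which each vertex is, independently,

- an *input*, which has no children, with probability $1-\vartheta$;
- a *neuron* with $r\ge0$ children, with probability $\vartheta\psi_r$.

Let $N$ be the number of inputs and $I$ the number of neurons. Let $H$ be the largest number of neurons on a path from the root. Put $\omega(I)=(I-1+w)\mathbf 1\{I\ge1\}$.

The offspring law $(p_r)$ has mean $\chi<1$, so $\mathcal T$ has finite expected size.

**Lemma 11.** For the matched start,
$$\Theta_l(t)=\frac{q_*}{w^2}\,\mathbb E\big[\omega(I)\,t^N;\,H\le l\big],\qquad \Theta(t)=\frac{q_*}{w^2}\,\mathbb E\big[\omega(I)\,t^N\big].$$
In particular, $\mathbf\Theta\succ0$.

*Proof.* Let $G_l(t,z)=\mathbb E[t^Nz^I;H\le l]$. Decomposing at the root gives
$$G_0=(1-\vartheta)t,\qquad G_l=(1-\vartheta)t+z\vartheta\psi(G_{l-1}).$$
We have $q_l\equiv q_*$, $q_*(1-\vartheta)=2$ and $q_*\vartheta\psi(u)=wF_{q_*,q_*}(q_*u)$. By induction from (3)–(4),
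$$q_*G_l(t,1)=2t+wK_l,\qquad q_*\,\partial_zG_l(t,1)=wK_l+w^2J_l.$$
The term $2t$ comes from the only tree with $I=0$. Hence
$$q_*\mathbb E[\omega(I)t^N;H\le l]=wK_l+w^2J_l+(w-1)wK_l=w^2\Theta_l.$$
By dominated convergence, $K_l$ and $J_l$ converge, necessarily to the stationary solution. This gives the second formula.

Finally, $\mathbf\Theta$ is a nonnegative combination of Hadamard powers of $X^\top X/d$, and arbitrarily high powers occur. These powers are positive semidefinite, and they tend to the identity by Assumption 2. ∎

The kernel $t^N$ has a classical Gegenbauer expansion. For the uniform probability measure on $\mathbb S$, its eigenvalue on harmonics of degree $k$ is zero unless $N\ge k$ and $N\equiv k\pmod2$. In that case it equals
$$e_k(N)=2^{-N}\binom Nj\frac{\Gamma(d/2)\,\Gamma(j+1)}{\Gamma(j+d/2)},\qquad j=\frac{N+k}2.\tag{6}$$
So $\Theta$ has eigenvalues
$$\Lambda_k=\frac{q_*}{w^2}\mathbb E[\omega(I)e_k(N)].$$

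If $\varphi$ is odd, then $\psi$ is supported on odd integers and $N$ is always odd. Otherwise $\psi_{r_0}>0$ for some even $r_0$, and replacing an input by a neuron with $r_0$ input children changes the parity of $N$. Therefore $\Lambda_k>0$ exactly for admissible $k$. For such $k$, define a probability measure on trees by
$$\mathbb P_k(\mathcal A)=\frac{\mathbb E[\omega(I)e_k(N);\mathcal A]}{\mathbb E[\omega(I)e_k(N)]}.$$

*Proof of Theorem 4.* By Lemma 11, the eigenvalues of $\Theta_l$ are $M_l(k)\Lambda_k$, where
$$M_l(k)=\mathbb P_k(H\le l).\tag{7}$$
Thus $\mathcal M_l\Theta(\cdot,x_i)=\Theta_l(\cdot,x_i)$, and Proposition 9 gives everything except (2). It also gives $\mathrm{Rec}_l(X)=\operatorname{tr}(\mathbf\Theta_l\mathbf\Theta^{-1})$.

Let $Y_{k,j}$ be orthonormal spherical harmonics. The functions $\sqrt{\Lambda_k}Y_{k,j}$ form an orthonormal basis of the reproducing kernel Hilbert space of $\Theta$. Let $\Pi_X$ be the orthogonal projection onto the span of the functions $\Theta(\cdot,x_i)$. Then
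$$\operatorname{tr}(\mathbf\Theta_l\mathbf\Theta^{-1})=\operatorname{tr}(\Pi_X\mathcal M_l\Pi_X)=\sum_{k,j}M_l(k)\,\big\|\Pi_X\sqrt{\Lambda_k}Y_{k,j}\big\|^2\le\sum_kD_kM_l(k).$$
Along a dense sequence of pairwise non-parallel inputs, $\Pi_X$ increases to the identity. Monotone convergence gives (2). ∎

## 5 Proof of Theorems 5 and 6

For a plane tree, let $s$ be its size, $n_r$ its number of vertices with $r$ children, $\Delta$ its largest number of children, and $\mathrm{ht}$ its height. Then $\mathrm{ht}\le H\le\mathrm{ht}+1$.

The $\mathbb P_k$-weight of a tree depends only on $N$ and $(n_r)$, and a given plane tree has $\binom{n_0}N$ choices of inputs. Hence, *conditionally on $N$ and $(n_r)$, the plane tree is uniform among those with degree counts $(n_r)$.*

We also use the *reduced tree*, obtained by suppressing all vertices with exactly one child. Let $H^\flat\le H$ be its value of $H$. The reduced tree is again conditionally uniform, since all reduced trees with the given counts have the same number of preimages.

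We first state two known results and three auxiliary ones. The latter are proved in Appendices B–D.

**Lemma 12.** Consider a uniform plane tree with given degree counts.

- (a) (Broutin and Marckert, 2014, Theorem 3.) Let $(p^*_r)$ have mean $1$ and variance $\sigma^2\in(0,\infty)$. Suppose $s\to\infty$, $\Delta=o(\sqrt s)$, $n_r/s\to p_r^*$ for every $r$, and $\sum_rr^2n_r/s\to\sigma^2+1$. Then $\mathrm{ht}/\sqrt s$ converges in law to $2\mathsf e^*/\sigma$.
- (b) (Addario-Berry, 2012, Theorem 1.) For $j\ge1$, the probability that some generation has at least $j+2$ vertices is at most $3\exp\big(-j^2/(1472\sum_rr^2n_r)\big)$.

Say that degree counts are *$\zeta$-close* to a law $(\pi_r)$ if $|n_r/s-\pi_r|\le\zeta$ for all $r\le1/\zeta$.

**Lemma 13.** Consider a uniform plane tree with given degree counts.

- (a) For $1\le h'\le h<s$ and $\varrho=(s-1-\Delta)/(s-h)$,
$$\mathbb P(\mathrm{ht}\ge h+h')\le\varrho^{h'}+s\varrho^h.$$
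- (b) Let $(\pi_r)$ have mean $\mu\in(0,1)$, and let $\varepsilon\in(0,1)$. There is $\zeta>0$ such that, for large $s$ and counts that are $\zeta$-close to $(\pi_r)$,
$$\mathbb P\Big(\mathrm{ht}<(1-\varepsilon)\frac{\log s}{\log(1/\mu)}\Big)\le\exp(-s^{\varepsilon/2}).$$

**Proposition 14.** Let $\varphi$ be steep. Then $\log\Lambda_k\sim-k\operatorname{arccosh}R$. There is a law $(p_r^*)$ with mean $1$ and variance $\sigma^2\in(0,\infty)$ such that, for each $\varepsilon>0$, the following hold with $\mathbb P_k$-probability at least $1-Ce^{-ck^{1/10}}$:
$$\Big|\frac sk-\frac{\kappa^2\sigma^2}4\Big|\le\varepsilon,\qquad \Delta\le s^{1/10},$$
$$\sup_r\Big|\frac{n_r}s-p_r^*\Big|\le s^{-1/10},\qquad \Big|\sum_r\frac{r^2n_r}s-\sigma^2-1\Big|\le s^{-1/10}.$$

**Proposition 15.** Let $\varphi$ be condensing and let $\ell=k^{2/(1+\gamma)}$. Then $\log\Lambda_k\sim-G_0\ell^\gamma$ for some $G_0>0$. For all small $\varepsilon,\zeta>0$, with $\mathbb P_k$-probability at least $1-Ce^{-c\ell^\gamma}$, the counts are $\zeta$-close to $(p_r)$ and
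$$\ell/C\le s\le C\ell,\qquad \Delta\ge(1-\chi-\varepsilon)s.$$

In words, a steep activation produces a high frequency by composing many low-order terms, while a condensing activation produces it in a single neuron.

*Proof of Theorem 5.* By Proposition 14 and Lemma 12(a), $H/\sqrt k$ converges in law under $\mathbb P_k$ to $\kappa\mathsf e^*$. Since $\Psi$ is continuous, the distribution functions converge uniformly. By (7), this is the first claim.

The reduced tree has at least $N\ge k$ vertices. If $H^\flat\le l$, one of its generations therefore has at least $k/(l+1)$ vertices. On the event of Proposition 14 we have $\sum_rr^2n_r\le Ck$. Lemma 12(b) gives
$$M_l(k)\le\mathbb P_k(H^\flat\le l)\le Ce^{-ck/l^2}+Ce^{-ck^{1/10}}.\tag{8}$$
The last term contributes $O(1)$ to (2). Substituting $k=xl^2$ and using dominated convergence,
$$\frac{\mathrm{Cap}(l)}{l^{2(d-1)}}\longrightarrow\frac{2\delta_\varphi}{(d-2)!}\int_0^\infty x^{d-2}\,\mathbb P\big(\kappa\mathsf e^*\le x^{-1/2}\big)\,dx=\frac{2\delta_\varphi}{(d-1)!}\,\mathbb E\big[(\kappa\mathsf e^*)^{-2(d-1)}\big].\qquad∎$$

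*Proof of Theorem 6.* On the event of Proposition 15 we have $\log s/\log(1/\chi)=l_*(k)+O(1)$. Apply Lemma 13(a) with
$$h=\lceil(1+\varepsilon/2)l_*(k)\rceil,\qquad h'=\lceil\varepsilon l_*(k)/4\rceil.$$
By taking the tolerance in Proposition 15 small, we can bound $\varrho$ by any fixed number above $\chi$. Then $\varrho^{h'}+s\varrho^h\to0$, which proves the first claim. The second claim follows from Lemma 13(b) with $\pi=p$ and $\varepsilon/2$ in place of $\varepsilon$.

Define $k_\pm$ by $l=(1\mp\varepsilon)l_*(k_\pm)$. In (2), the degrees above $k_+$ contribute $O(1)$. The degrees in $[k_-/2,k_-]$ have $M_l(k)\ge\frac12$ for large $l$. Hence $ck_-^{d-1}\le\mathrm{Cap}(l)\le Ck_+^{d-1}$. Take logarithms and let $\varepsilon\to0$. ∎

## 6 Checking the conditions of Theorems 5 and 6

The following classifications hold for every $w$ allowed by Assumption 1.

**Example 16** (Steep activations). Since $\vartheta\psi'(1)<1$, it suffices that $\psi'(u)\to\infty$ as $u$ increases to the radius of convergence.

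- For $\varphi=\sin$, we have $\psi(u)=\sinh(q_*u)/\sinh q_*$.
- For $\varphi=\operatorname{erf}$, we have $\psi(u)=\arcsin(\nu u)/\arcsin\nu$ with $\nu=2q_*/(1+2q_*)$ (Williams, 1997).
- For GELU, $\varphi''=\phi-\phi''$, where $\phi$ is the standard normal density. Thus $c_r(q)=\phi_{1+q}^{(r-2)}(0)-\phi_{1+q}^{(r)}(0)$ for $r\ge2$, where $\phi_{1+q}$ is the $\mathcal N(0,1+q)$ density. This vanishes for odd $r$. For even $r$ it gives $\psi_r\asymp r^{-1/2}\big(q_*/(1+q_*)\big)^r$.

In each case $\psi'$ diverges as required.

**Example 17** (Condensing activations). Suppose $\varphi''$ is integrable and either even or odd. Suppose its Fourier transform on $(0,\infty)$ is a constant multiple of a positive function $h$ with $\log h(\xi)\sim-b_0\xi$. For $r\ge2$,
$$c_r(q)=\frac1{2\pi}\int_{\mathbb R}(i\xi)^{r-2}\,\widehat{\varphi''}(\xi)\,e^{-q\xi^2/2}\,d\xi.$$
This vanishes for one parity of $r$. For the other parity, the duplication formula for $\Gamma$ gives
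$$\psi_r\asymp r^{-5/2}\big(\mathbb E\,h(Y_r/\sqrt{q_*})\big)^2,$$
where $Y_r$ is the norm of a standard Gaussian vector in $\mathbb R^{r-1}$. The variables $Y_r-\sqrt r$ are uniformly sub-Gaussian and $h$ is bounded. Hence $\log\psi_r\sim-2b_0\sqrt{r/q_*}$ along that parity, and $\varphi$ is condensing with $\gamma=\frac12$. This covers the following cases, where $\mathrm K_1$ is the modified Bessel function.

| $\varphi$ | $h(\xi)$ | $b_0$ |
|---|---|---|
| tanh | $\xi^2/\sinh(\pi\xi/2)$ | $\pi/2$ |
| sigmoid | $\xi^2/\sinh(\pi\xi)$ | $\pi$ |
| softplus | $\xi/\sinh(\pi\xi)$ | $\pi$ |
| Swish | $\xi^2\cosh(\pi\xi)/\sinh^2(\pi\xi)$ | $\pi$ |
| $x/\sqrt{1+x^2}$ | $\xi^2\,\mathrm K_1(\xi)$ | $1$ |

## 7 Initialising the iteration at zero

Ling et al. (2023) and Truong (2023) start (1) from $T^{(0)}=0$. The scales $q_l$ then vary with $l$, and (7) no longer holds. The separation between erf and tanh nevertheless remains.

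**Theorem 18.** Let $\varphi$ be erf or tanh, and use the zero start. The output formulas of Theorem 4 and the identity (2) hold with multipliers $M_l^0(k)$ that satisfy
$$\mathbb P_k(H\le l)\le M_l^0(k)\le\mathbb P_k(H^\flat\le l).\tag{9}$$
The capacity is $\Theta(l^{2(d-1)})$ for erf and $e^{\Theta(l)}$ for tanh. Corollary 7 also holds, except that in part (a) for tanh, $\chi$ is replaced by $\chi^\flat=(\chi-p_1)/(1-p_1)\in(0,1)$.

The proof is in Appendix F.

## 8 Conclusion

We have shown that the fixed-point iteration of a wide trained DEQ recovers the learned function one frequency band at a time, at a speed given by the height of a random tree. Activations covered by the same convergence theory can differ exponentially in the number of iterations they need.

Our results concern the plain iteration (1) in the large-width limit, and the two classes in Definition 2 do not exhaust the $L$-bounded activations. It would be interesting to know whether an accelerated solver can beat the $\sqrt k$ law, and what happens at polynomial width.

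## A Proof of Proposition 9

Fix $B>0$ and let $\mathcal B=\{\theta:\|\theta-\theta_0\|_2\le B/\sqrt m\}$. We first show that, for fixed $x,x'\in\mathbb S$,
$$\sup_{\theta,\theta'\in\mathcal B}\Big|\frac1m\big\langle\nabla f^{(l)}_\theta(x),\nabla f_{\theta'}(x')\big\rangle-\Theta_l(x,x')\Big|\to0\quad\text{in probability},\tag{10}$$
and that the same holds with $f,\Theta$ in place of $f^{(l)},\Theta_l$.

**Gradients.** Fix $\rho\in(2L\sqrt w,1)$. At initialization $\|W\|_2\to2\sqrt w$. So, with probability tending to one, everywhere on $\mathcal B$ we have $L\|W\|_2\le\rho$, $\|a\|\le2$ and $\|Ux\|+\|T^{(0)}\|\le C\sqrt m$. By contraction, $T$ and all $T^{(j)}$ have norm at most $C\sqrt m$. These vectors and their pre-activations differ from their values at $\theta_0$ by at most $CB$.

Let $\Sigma$ and $\Sigma_j$ be the diagonal matrices of $\varphi'$ at the pre-activations of $T$ and $T^{(j)}$. Then $\nabla_af=T$, $\nabla_af^{(l)}=T^{(l)}$, and
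$$\nabla_Wf=\sum_{i\ge0}b_iT^\top,\qquad b_i=(\Sigma W^\top)^i\Sigma a,$$
$$\nabla_Wf^{(l)}=\sum_{i<l}b_i^{(l)}\big(T^{(l-i-1)}\big)^\top,\qquad b_i^{(l)}=\Sigma_{l-i}W^\top\cdots W^\top\Sigma_la.$$
Both $b_i$ and $b_i^{(l)}$ have norm at most $2L\rho^i$. The $U$-gradients $\sum_ib_ix^\top$ and $\sum_ib^{(l)}_ix^\top$ are bounded, so they do not contribute to (10).

**Limits at initialization.** At $\theta_0$, let $\tilde T^{(s)}$ be the $s$-th iterate from zero. Let $\tilde q_s\to q_*$ be the corresponding scales, let $\tilde\Sigma$ be the diagonal matrix of step $s$, and put $\tilde b_i=(\tilde\Sigma W^\top)^i\tilde\Sigma a$.

We use the BP-like master theorem of Yang (2020) in the following form. Consider a fixed finite computation that starts from the Gaussian vectors $Ux$, $Ux'$, $T^{(0)}$ and $\sqrt m\,a$. It may apply polynomially bounded coordinatewise maps, multiply by $W$ vectors that do not depend on $a$, and multiply by $W^\top$ vectors that are linear in $a$. Then coordinate averages of polynomially bounded functions converge almost surely to expectations over limit variables $Z^v$, where:

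- the variables $Z^{Wv}$ are centred and jointly Gaussian, with covariances $w\,\mathbb E[Z^vZ^{v'}]$;
- the same holds for the variables $Z^{W^\top v}$;
- these two families and the family of initial variables are independent.

It follows that $\frac1m\langle T^{(j)}(x),\tilde T^{(s)}(x')\rangle\to K_{j,s}$, where
$$K_{0,s}=0,\qquad K_{j,s}=F_{q_j,\tilde q_s}(2t+wK_{j-1,s-1}).$$
Let $\dot K_{j,s}$ be the corresponding value of $F'$. Removing one factor at a time gives
$$\big\langle b_i^{(l)}(x),\tilde b_{i'}(x')\big\rangle\to\mathbf 1\{i=i'\}\,w^i\,\dot K_{l,s}\cdots\dot K_{l-i,s}.$$
By induction on $j$ and continuity, $K_{j,s}\to K_j$ and $\dot K_{j,s}\to\dot K_j$ as $s\to\infty$.

The same rules apply to two tilded vectors. Their forward kernels form a Cauchy sequence in $s$ by contraction, so they converge to $K$. Their backward products converge to $\mathbf 1\{i=i'\}w^i\dot K^{i+1}$.

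**Uniformity on $\mathcal B$.** Let $v$ be a vector that is multiplied by a diagonal matrix when $\tilde b_i$ or $b^{(l)}_i$ is formed at $\theta_0$. The limit variable of $\sqrt m\,v$ is centred Gaussian with variance at most $1$. So $m\sum_jv_j^4\le4$ with probability tending to one. Since $\varphi'$ is bounded and Lipschitz, Cauchy–Schwarz gives, uniformly on $\mathcal B$,
$$\|(\Sigma-\tilde\Sigma)v\|^4\le\frac4m\sum_j(\Sigma-\tilde\Sigma)_{jj}^4\le C\Big(\rho^{2s}+\frac{B^2}m\Big).$$
Telescoping yields $\|b_i-\tilde b_i\|\le C\rho^{s/2}+o(1)$ for each fixed $i$. In the same way, $b_i^{(l)}$ varies by $o(1)$ on $\mathcal B$.

Truncate the series for $\nabla_Wf$ at $i_0$, and let $m$, $s$, $i_0$ tend to infinity in that order. The limit in (10) is
$$K_l+\sum_{i<l}w^i\dot K_l\cdots\dot K_{l-i}K_{l-i-1}=\Theta_l.$$
For two equilibrium gradients it is $K+K\sum_iw^i\dot K^{i+1}=\Theta$.

**Gradient descent.** Let $\lambda=\lambda_{\min}(\mathbf\Theta)$ and $r_\tau=f_{\theta_\tau}(X)-y$. For large $m$ we have $\|\nabla f_\theta(x_i)\|\le C_0\sqrt m$ on $\mathcal B$, with $C_0$ independent of $B$. A step from $\theta_\tau\in\mathcal B$ therefore has length at most $\eta C_0\sqrt{n/m}\,\|r_\tau\|$. For a step inside $\mathcal B$, integrating the gradient along it gives, uniformly in $\tau$,
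$$r_{\tau+1}=\big(\mathrm{Id}-\eta\mathbf\Theta+o_P(1)\big)r_\tau,\qquad \|r_{\tau+1}\|\le(1-\eta\lambda/2)\|r_\tau\|.$$
By induction, the trajectory stays in $\mathcal B$ and converges whenever $2C_0\sqrt n\,\|r_0\|\le\lambda B$. Since $\|r_0\|=O_P(1)$, this event has probability arbitrarily close to one for large $B$.

Summing the recursion gives $-\eta\sum_\tau r_\tau=\alpha+o_P(1)$. By (10), step $\tau$ changes $f^{(l)}(x)$ by $-\eta\sum_i(\Theta_l(x,x_i)+o_P(1))r_{\tau,i}$, and likewise for $f$. Summing over $\tau$ completes the proof. ∎

## B Proof of Lemma 13

Label the vertices $1,\dots,s$, and let vertex $v$ have $d_v$ children. By the cycle lemma, each ordering of the vertices has exactly one rotation that is the depth-first order of a tree. So there are $(s-1)!$ labelled plane trees, and a uniform ordering produces a uniform tree.

**(a)** Fix distinct vertices $v_0,\dots,v_h$. To count the trees in which they form a downward path, choose the position of each $v_{i+1}$ among the children of $v_i$, and contract the path to one vertex. This gives $(s-h-1)!\prod_{i<h}d_{v_i}$ trees. The probability of the path is therefore at most $\prod_{i<h}\big(d_{v_i}/(s-h)\big)$.

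Let $v_*$ be a vertex with $\Delta$ children. The other degrees sum to $s-1-\Delta$. Summing over paths, $v_*$ has depth at least $h'$ with probability at most $\varrho^{h'}$. Likewise, some downward path with $h$ edges avoids $v_*$ with probability at most $s\varrho^h$. If $\mathrm{ht}\ge h+h'$, one of these two events occurs.

**(b)** Fix $\mu'\in(0,\mu)$. Put $\tilde\pi_r=(1-1/D)\pi_r\mathbf 1\{r\le D\}$, and give a tree the weight $\prod_v\tilde\pi_{d_v}$. A Galton–Watson tree with law $\pi$ is almost surely finite. So we can choose $D$ and a finite family $\mathcal F$ of trees, of total weight $z$, such that
$$\sum_rr\tilde\pi_rz^{r-1}\ge\mu'.$$
Fix a tree $\mathfrak u$ of positive weight that is larger than every member of $\mathcal F$.

Consider the trees that consist of a spine of $h$ vertices leading to a copy of $\mathfrak u$, with all other subtrees of the spine in $\mathcal F$. The spine is recovered by following the largest subtree, so no tree is counted twice. These trees have height at least $h$, size at most $Ch$, and total weight at least $c\mu'^h$.

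Now reveal the uniform ordering one entry at a time. For small $\zeta$, each of the first $\zeta s$ entries has $r$ children with conditional probability at least $\tilde\pi_r$. Indeed, when $\tilde\pi_r>0$, this probability is at least $\pi_r-2\zeta$.

Cut these entries into blocks of length $\lceil Ch\rceil$. Depth-first degree sequences of trees are prefix-free. Hence each block begins with the sequence of one of our trees with conditional probability at least $c\mu'^h$. When it does, prefix-freeness also shows that this tree is the subtree rooted at the block's first vertex. Therefore
$$\mathbb P(\mathrm{ht}<h)\le\exp(-cs\mu'^h/h)$$
for $h=\lceil(1-\varepsilon)\log s/\log(1/\mu)\rceil$ and large $s$. Taking $\mu'$ close to $\mu$ gives the claim. ∎

## C Proof of Proposition 14

We use two facts here and in Appendix D.

First, let $\mathcal I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$, so that $\mathcal I(u)\ge u^2/2$. The ratio of Gamma functions in (6) lies between $(2N)^{-C}$ and $1$. The entropy bounds for binomial coefficients then give, whenever $N\ge1$ and $e_k(N)\ne0$,
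$$(2N)^{-C}e^{-N\mathcal I(k/N)}\le e_k(N)\le e^{-N\mathcal I(k/N)}.\tag{11}$$

Second, in depth-first order, the vertex types of a Galton–Watson tree of size $s$ are the first $s$ terms of an i.i.d. sequence. So the probability that the tree has size $s$ and counts in a given set is at most the probability that $s$ i.i.d. types have counts in that set, with degrees summing to $s-1$.

**Tilting.** The function $u-\vartheta\psi(u)$ increases on $[1,u_*]$, so $R>1$. Under a new law $\mathbb P^*$, let a vertex be an input with probability $p=(1-\vartheta)R/u_*$, and a neuron with $r$ children with probability $\vartheta\psi_ru_*^{r-1}$. These probabilities sum to one. The offspring law $(p^*_r)$ has mean $1$, variance $\sigma^2=\vartheta u_*\psi''(u_*)$, and a finite exponential moment.

A tree has one edge fewer than it has vertices, so $\mathbb P(\mathfrak t)=u_*R^{-N}\mathbb P^*(\mathfrak t)$. Thus $\mathbb P_k$ is proportional to $\omega(I)R^{-N}e_k(N)\,\mathbb P^*$. By (11), whenever $e_k(N)\neq0$,
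$$(2N)^{-C}e^{-kG(N/k)}\le R^{-N}e_k(N)\le e^{-kG(N/k)},\qquad G(x)=x\log R+x\,\mathcal I(1/x).$$
Here $G'(x)=\log R+\frac12\log(1-x^{-2})$. So $G$ is strictly convex on $[1,\infty)$, with minimum at $x_0=R/\sqrt{R^2-1}$, and $G(x_0)=\operatorname{arccosh}R$. Note that $x_0/p=\kappa^2\sigma^2/4$.

**Lower bound on $\Lambda_k$.** By Otter's formula (see Janson, 2012), $\mathbb P^*(|\mathcal T|=s)\ge cs^{-3/2}$ for all large $s$ congruent to $1$ modulo the span of $p^*$. Choose such an $s=kx_0/p+O(1)$. By Hoeffding's inequality, trees of size $s$ with $|N-ps|>\sqrt s\log s$ have mass at most $2e^{-2\log^2s}$. So trees of size $s$ with $|N-kx_0|\le C\sqrt k\log k$ have mass at least $ck^{-3/2}$.

If $\varphi$ is odd, all of them have $N\equiv k\pmod2$. Otherwise, correct a wrong parity by replacing the first input with a neuron that has $r_0$ input children. This map multiplies probabilities by a constant and is at most $Ck$-to-one.

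In both cases, trees of the right parity with $|N-kx_0|\le C\sqrt k\log k$ have mass at least $ck^{-5/2}$. On them, $\omega(I)\ge w$ and $kG(N/k)\le kG(x_0)+C\log^2k$. Hence
$$\Lambda_k\ge\exp\big(-kG(x_0)-C\log^2k\big).\tag{12}$$

**Upper bounds.** Call a tree *regular* if it satisfies the last three inequalities of the proposition and also $|N/s-p|\le s^{-1/10}$. Apply the exponential moment to $\Delta$, and Hoeffding's inequality to the degrees truncated at $s^{1/10}$. This shows that irregular trees of size $s$ have $\mathbb P^*$-mass at most $Ce^{-cs^{1/10}}$. Only sizes $s\ge k$ contribute to $\Lambda_k$, and $\omega(I)\le Cs$. So irregular trees contribute at most $Ce^{-kG(x_0)-ck^{1/10}}$.

For large $k$, regular trees have $\omega(I)\le CN$. Those with a given $N$ therefore contribute at most $CNe^{-kG(N/k)}$. By convexity, $G(x)-G(x_0)\ge c_\varepsilon x$ when $|x-x_0|\ge p\varepsilon/2$. The corresponding values of $N$ contribute at most $Ce^{-kG(x_0)-ck}$, and the remaining values contribute at most $Ck^2e^{-kG(x_0)}$. Comparing these bounds with (12) proves both claims. ∎

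## D Proof of Proposition 15

Put $v=\ell^\gamma=k^2/\ell$, so that $v\ll k\ll\ell$. Define
$$G(x)=b\big((1-\chi)x\big)^\gamma+\frac1{2(1-\vartheta)x}.$$
Let $G_0=G(x_0)$ be its minimum on $(0,\infty)$.

**Lower bound on $\Lambda_k$.** Let $D=(1-\chi)x_0\ell$, and fix a small $\delta>0$. The root has between $D$ and $(1+\delta)D$ children with probability $\exp(-(b+o(1))D^\gamma)$. Each subtree has $(1-\vartheta)/(1-\chi)$ inputs in expectation. By the law of large numbers,
$$(1-\delta)(1-\vartheta)x_0\ell\le N\le C\ell$$
with conditional probability tending to one.

If $\varphi$ is odd, $N$ always has the right parity. Otherwise its parity is asymptotically uniform, because each summand can have either parity. Since $k/N\to0$, (11) gives $e_k(N)=\exp(-(1+o(1))k^2/(2N))$. Letting $\delta\to0$,
$$\Lambda_k\ge\exp\big(-(G_0+o(1))v\big).\tag{13}$$

**One large jump.** We use a standard truncation argument for a phenomenon that goes back to Nagaev (1969). Let $\xi\sim(p_r)$, $0<\beta\le1-\chi$, $0<b'<b$ and $\lambda=b'(\beta s)^{\gamma-1}$. On $\{\xi\le\beta s\}$ we have $\lambda\xi\le b'\xi^\gamma$. Therefore
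$$\mathbb E[e^{\lambda\xi};\xi\le\beta s]\le1+\lambda\chi+\lambda^2\,\mathbb E[\xi^2e^{b'\xi^\gamma}]\le e^{\lambda\chi+C\lambda^2}.$$
The degrees of a tree sum to $s-1$. By Markov's inequality, as $s\to\infty$,
$$\mathbb P(|\mathcal T|=s,\ \Delta\le\beta s)\le\exp\Big(-(b-o(1))\Big(\frac{1-\chi}\beta\Big)^{1-\gamma}\big((1-\chi)s\big)^\gamma\Big).\tag{14}$$
Taking $\beta=1-\chi$ and adding $s\,\mathbb P(\xi>(1-\chi)s)$ gives
$$\mathbb P(|\mathcal T|=s)\le\exp\big(-(b-o(1))((1-\chi)s)^\gamma\big).\tag{15}$$

**Upper bounds.** Only sizes $s\ge k$ contribute. Consider the trees whose counts are not $\zeta$-close to $(p_r)$, or for which $N>(1-\vartheta+\delta)s$. By Hoeffding's inequality they contribute at most $\sum_{s\ge k}Cse^{-cs}$ to $\Lambda_k$. This is negligible compared with (13), since $k\gg v$.

For the other trees, (11) gives $e_k(N)\le\exp\big(-k^2/(2(1-\vartheta+\delta)s)\big)$. By (15), those of size $s=x\ell$ contribute at most
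$$Cs\,\exp\Big(-v\Big[(b-o(1))\big((1-\chi)x\big)^\gamma+\frac1{2(1-\vartheta+\delta)x}\Big]\Big).$$
Summing over $s$ and letting $\delta\to0$ shows that $\log\Lambda_k\sim-G_0v$.

The bracket tends to infinity as $x\to0$ or $x\to\infty$. So sizes outside $[\ell/C,C\ell]$ have $\mathbb P_k$-probability at most $Ce^{-cv}$, for large enough $C$.

Finally, on $\{\Delta\le(1-\chi-\varepsilon)s\}$, (14) replaces $b$ in the bracket by a strictly larger constant. For small $\delta$, the minimum of the bracket then exceeds $G_0$. By (13), this event also has $\mathbb P_k$-probability at most $Ce^{-cv}$. ∎

## E Proof of Corollary 7

**(a)** By the Cauchy–Schwarz and Jensen inequalities,
$$\mathrm{Err}_l\ge\big(1-\mathrm{Rec}_l(X)/n\big)^2-o_P(1).$$
Under either hypothesis, Theorems 5 and 6 give $\mathrm{Rec}_l(X)\le\mathrm{Cap}(l)=o(n)$.

**(b)** The functions $\Theta_l(t)$ and $\Theta(t)$ do not depend on $d$, so we may compute with $d=2$. Both kernel matrices are circulant. On the $j$-th character, $A_l=\mathbf\Theta_l\mathbf\Theta^{-1}$ has eigenvalue
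$$\frac{\sum_{k\in j+n\mathbb Z}\Lambda_{|k|}M_l(|k|)}{\sum_{k\in j+n\mathbb Z}\Lambda_{|k|}}.$$
Since $n$ is odd, each residue class contains an odd $k$ with $|k|\le n$. By the asymptotics of $\log\Lambda_k$ in Propositions 14 and 15, the terms with $|k|>2n$ are negligible, uniformly in $j$. Hence
$$\|\mathrm{Id}-A_l\|_2\le\max_{k\le2n}\big(1-M_l(k)\big)+o(1).$$
The maximum tends to zero. For large $k$ this follows from Theorems 5 and 6, and for bounded $k$ it follows from $l\to\infty$.

By Proposition 9,
$$f^{(l)}_{\theta_\infty}(X)-y=\big(f^{(l)}_{\theta_0}(X)-f_{\theta_0}(X)\big)-(\mathrm{Id}-A_l)\big(y-f_{\theta_0}(X)\big)+o_P(1).$$
Condition on $W$, $U$ and $T^{(0)}$. The coordinates of $f^{(l)}_{\theta_0}(X)-f_{\theta_0}(X)$ and of $f_{\theta_0}(X)$ are then centred Gaussians. With probability tending to one, their variances are at most $C\rho^{2l}$ and $C$ respectively, with $\rho<1$ as in Appendix A. Markov's inequality gives $\mathrm{Err}_l\to0$. ∎

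The same computation justifies the comparison made in the introduction. The kernel $J$ has nonnegative Taylor coefficients, so $\lambda_*\le\lambda_{\min}(\mathbf\Theta)$. Taking $j=(n-1)/2$ shows that $\log(1/\lambda_*)$ is $\Omega(n)$ for erf and $\Omega(n^{2/3})$ for tanh.

## F Proof of Theorem 18

Both activations have the form $\varphi(x)=\mathbb E\operatorname{erf}(x/\sqrt{2S})$ for a positive random variable $S$. For erf, $S=\frac12$. For tanh, this holds because the logistic density $\frac12\operatorname{sech}^2$ is a normal scale mixture (Andrews and Mallows, 1974). Its variance gives $\mathbb ES=\pi^2/12$. Consequently,
$$c_r(q)=a_r\,\mathbb E(q+S)^{-r/2},$$
where $a_1=\sqrt{2/\pi}$ and $a_r\ne0$ exactly for odd $r$.

The function $V$ is increasing and at most $1$, and $L\ge1$. So $2=q_1\le q_j\le q_*\le\frac94$. For odd $r$, put
$$\beta_j(r)=\frac{c_r(q_j)}{c_r(q_*)},\qquad \lambda_j=\sqrt{q_*/q_j}.$$
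Then $1\le\beta_j(r)\le\lambda_j^r$.

Give a vertex at depth $i$ the *level* $l-i$. Repeat the proof of Lemma 11 with $\psi_r\beta_j(r)$ in place of $\psi_r$ at level $j$. This gives
$$\Theta_l(t)=\frac{q_*}{w^2}\,\mathbb E\Big[\omega(I)\,t^N\prod_{v\text{ neuron}}\beta_{\mathrm{level}(v)}(d_v);\ H\le l\Big],\tag{16}$$
where $d_v$ is the number of children of $v$. The lower bound in (9) follows from $\beta_j\ge1$.

**Step 1: chains of one-child neurons.** Recall that $p_1=\vartheta\psi_1$. Let $A=1/(1-p_1)$, $C_1=1$ and $C_{j+1}=1+p_1\beta_j(1)C_j$. We claim that
$$\lambda_jC_j\le A\qquad\text{for all }j.\tag{17}$$

Put $Y=V/c_1$. We first check that $Y'(q)\le c_1(q_*)$ on $[2,q_*]$. Since $c_1(q_*)\ge\sqrt{8/9}\,c_1(q)$, it suffices to show that $Y'/c_1\le0.9$.

- For erf, $V=\frac2\pi\arcsin\frac{2q}{1+2q}$, and $\frac{2q}{1+2q}\le\frac9{11}<\sin1$. Hence
$$\frac{Y'}{c_1}=\frac12\arcsin\frac{2q}{1+2q}+\frac1{\sqrt{1+4q}}\le\frac56.$$
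- For tanh, $c_1=1-V$, so $Y'/c_1=\frac12(c_1^{-2})'$. The function $c_1^{-2}=\frac\pi2\big(\mathbb E(q+S)^{-1/2}\big)^{-2}$ is concave, being a multiple of a power mean of negative order. It equals $1$ at $q=0$, and by Jensen's inequality it is at most $\frac\pi2(q+\pi^2/12)$. Hence, for $q\ge2$,
$$\frac{Y'}{c_1}\le\frac14\Big(\frac\pi2\Big(2+\frac{\pi^2}{12}\Big)-1\Big)<0.86.$$

Let $u_j=1-q_j/q_*\le\frac19$. Integrating the bound on $Y'$ and using $\psi_1=q_*c_1(q_*)^2/V_*$ gives $Y(q_*)(1-\psi_1u_j)\le Y(q_j)$. Equivalently,
$$\beta_j(1)\,(1-\psi_1u_j)\le V(q_j)/V_*.$$

We now show by induction that $C_j\le A(1-\psi_1u_j)$. For $j=1$ this is an equality, because $u_1=\vartheta$. Since $u_{j+1}=\vartheta(1-V(q_j)/V_*)$, the inductive step is
$$C_{j+1}\le1+Ap_1V(q_j)/V_*=A(1-\psi_1u_{j+1}).$$

By Minkowski's inequality and $\frac2\pi\arcsin z\le z$, we have $\sqrt{V_*}\le\mathbb E\sqrt{q_*/(q_*+S)}$. This says that $\psi_1\ge2/\pi$. Together with $u_j\le\frac19$, it gives $(1-\psi_1u_j)^2\le1-u_j=\lambda_j^{-2}$. This proves (17).

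**Step 2: summing over chain lengths.** A tree is determined by its reduced tree $\mathfrak r$ together with the length $i_v\ge0$ of the chain of one-child neurons above each $v\in\mathfrak r$. Under $\mathbb P$, a chain of length $i$ has weight $p_1^i$.

In (16), bound the factor $\beta_j(r)$ of each neuron of $\mathfrak r$ by $\lambda_j^r$, and assign one factor $\lambda_j$ to each of its $r$ child chains. A chain of length $i$ hanging from level $j$ then has weight at most
$$\nu_{j,i}=\lambda_j\,p_1^i\,\beta_{j-1}(1)\cdots\beta_{j-i}(1)\quad(0\le i<j),\qquad \nu_{j,i}=0\quad\text{otherwise}.$$
For the chain above the root of $\mathfrak r$, take $j=l+1$.

For $i<j$, the tail $\sum_{i'\ge i}\nu_{j,i'}$ equals $\nu_{j,i}C_{j-i}$. By (17), the tail at $i=0$ is at most $A$, and consecutive tails have ratio $1-1/C_{j-i}\le p_1$. So every tail is at most $Ap_1^i=\sum_{i'\ge i}p_1^{i'}$. It follows that, for every nonnegative nondecreasing function $\phi$ and every $j$,
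$$\sum_i\nu_{j,i}\,\phi(i)\le\sum_ip_1^i\,\phi(i).$$

The factor $\omega(I)$ is nondecreasing in each $i_v$, and $N$ does not depend on the $i_v$. The level from which the chain of $v$ hangs depends only on the chains of the strict ancestors of $v$. We may therefore apply the last inequality to the variables $i_v$ one at a time, starting from the deepest vertices. This replaces each $\nu_{j,i}$ by $p_1^i$.

Only reduced trees with $H^\flat\le l$ occur. So, coefficient by coefficient in $t$,
$$\Theta_l(t)\le\frac{q_*}{w^2}\,\mathbb E\big[\omega(I)t^N;\,H^\flat\le l\big].$$
This proves (9).

**Step 3: consequences.** Proposition 9 covers the zero start, and $M_l^0(k)\in[0,1]$. So the proofs of the output formulas and of (2) are unchanged. The lower bound in (9) gives the lower bounds on the capacity and Corollary 7(b).

For erf, (8) and (9) give $\mathrm{Cap}(l)\le Cl^{2(d-1)}$.

For tanh, Proposition 15 shows that the reduced tree has size of order $\ell=k^{4/3}$. Its counts are close to the law $\big(p_r/(1-p_1)\big)_{r\ne1}$, which has mean $\chi^\flat$. By Lemma 13(b), for large $k$,
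$$M^0_l(k)\le\exp(-k^c)\qquad\text{whenever}\qquad l\le(1-\varepsilon)\frac{4\log k}{3\log(1/\chi^\flat)}.$$
Hence $\log\mathrm{Cap}(l)\le(\frac34+o(1))(d-1)\,l\log(1/\chi^\flat)$. In both cases, Corollary 7(a) follows as in Appendix E. ∎
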